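# On Tensors, Inner Iterations, and the Local Speedup of Alternating Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CP-APR algorithm of Chi and Kolda fits a nonnegative CP model to count data by applying several multiplicative updates to each factor matrix in turn. With one update per factor it is the Lee–Seung method. We ask how many updates can be saved by using a fixed number $\ell\ge2$ instead. Our analysis is local: we count the iterations needed to reduce the objective gap by a factor $\varepsilon$ from the worst starting point near a nondegenerate local minimizer. For matrices, at most one sweep is saved. For three-way tensors on which CP-APR needs at least $\log(1/\varepsilon)$ outer iterations, the largest possible ratio of update counts is, up to constants depending on $\ell$,

$$\Big(\log\frac1\varepsilon\Big)^{\alpha},\qquad \alpha=\frac2\pi\arctan\Big(\frac1{\sqrt3}\cdot\frac{3^\ell-2^\ell}{3^\ell+2^\ell}\Big).$$

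The upper bound does not depend on size, rank, or conditioning, and its order is attained by count tensors fitted with two components. For $N$-way tensors in the same regime, the smallest exponent valid for all $\ell$ is $1-2/N$. We also show that, for $N\ge3$, extra inner iterations can increase the number of outer iterations by an unbounded factor.

## 1. Introduction

Poisson tensor factorization describes multiway counts by a few nonnegative components. Given an $N$-way tensor $\mathcal X\ge0$, one seeks a model

$$\mathcal M=\sum_{r=1}^R\lambda_r\,\mathbf a^{(1)}_r\circ\cdots\circ\mathbf a^{(N)}_r\qquad\text{minimizing}\qquad f(\mathcal M)=\sum_{\mathbf i}m_{\mathbf i}-x_{\mathbf i}\log m_{\mathbf i}.$$

The weights are nonnegative, and the columns of each factor matrix $\mathbf A^{(n)}$ are probability vectors.

The CP-APR algorithm [4] visits the modes in order. In mode $n$ it sets $\mathbf B=\mathbf A^{(n)}\operatorname{diag}(\lambda)$, forms the transposed Khatri–Rao product $\mathbf\Pi$ of the other factors, and repeats

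$$\mathbf B\leftarrow\mathbf B*\mathbf\Phi^{(n)},\qquad \mathbf\Phi^{(n)}=\big[\mathbf X_{(n)}\oslash(\mathbf B\mathbf\Pi)\big]\mathbf\Pi^{\mathsf T}.\tag{1.1}$$

It then recovers $\lambda$ and $\mathbf A^{(n)}$ by normalizing $\mathbf B$. We study the version that makes exactly $\ell$ updates per mode. The choice $\ell=1$ is the Lee–Seung method [13].

Acceleration by extra inner iterations is the first contribution claimed in [4]. Part of the benefit comes from reusing $\mathbf\Pi$, but the experiments in [4, §6.3] also show fewer updates: the mean falls from 16,370 to 11,660 as the cap on inner iterations rises from 1 to 10. Our goal is to find out how large this second benefit can be near a solution.

Let $k_\ell$ be the number of outer iterations needed to reduce $f-f_*$ by the factor $\varepsilon=e^{-L}$, $L\ge1$, from the worst start near a nondegenerate local minimizer (Definition 2.1). An outer iteration costs $N\ell$ updates, so the *speedup* is $k_1/(\ell k_\ell)$. Our results involve the exponents

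$$\alpha_{N,\ell}=\frac2\pi\arctan\Big(\cot\frac\pi N\cdot\frac{N^\ell-(N-1)^\ell}{N^\ell+(N-1)^\ell}\Big),\tag{1.2}$$

which increase to $1-2/N$ as $\ell\to\infty$.

### 1.1. Contributions

All statements concern these local counts. The minimizer may have zero entries.

- For matrices, $k_1\le\ell k_\ell+1$ and $k_\ell\le k_1+1$ (Theorem 3.1). Up to one sweep, extra inner iterations neither save updates nor add outer iterations.
- For three-way tensors with $k_\ell\ge L$ and fixed $\ell\ge2$, the largest speedup has exact order $L^{\alpha_{3,\ell}}$ (Corollary 4.5). The exponents for $\ell=2,5,10$ are about $0.139$, $0.265$, and $0.324$.
- For any $N\ge3$ and $k_\ell\ge L$, the speedup is at most $c_NL^{1-2/N}$ (Theorem 3.6). Some count tensors with $R=2$ reach $L^{\alpha_{N,\ell}}/(11\ell)$ (Theorem 4.4).
- For $N\ge3$ and each $\ell\ge2$, the ratio $k_\ell/k_1$ can also grow as a positive power of $L$ (Theorem 4.4).

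The tensors in our examples depend on $\varepsilon$ and are large. We count updates rather than time, and we do not model the tolerance-based exit from the inner loop used in the experiments of [4].

### 1.2. Related Work

Gillis and Glineur [8] accelerate least squares matrix factorization with inner iterations, choosing their number from flop counts and experiments. Myers and Dunlavy [17] observe that this number can change the point to which CP-APR converges. Llosa-Vite et al. [14] identify CP-APR as a multicycle ECM algorithm. Our linearization is a form of the missing information principle [7], which Meng [16] extended to ECM; see also [3] for multiplicative updates. We know of no earlier work that determines the possible saving in updates.

The linearized iteration is a product of positive semidefinite contractions, as in the method of alternating projections. The norms of powers of a product of two projections are known exactly [10]. For more projections, Badea, Grivaux, and Müller [1] and Badea and Seifert [2] give upper bounds, and Lemma 3.2(a) adapts their argument. Energy estimates of this kind bound the speedup only by $O(L)$.

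To improve on that we use the numerical range. Delyon and Delyon [6] confined the numerical range of a product of projections to a sector, and Jeong et al. [9] found the exact region it can occupy. Lemma 3.4(a) is a variant of these results. Lemma 3.4(b) gives a narrower sector that comes from the structure of (1.1).

Lemma 3.5 is a discrete relative of the logarithmic convexity estimates for analytic semigroups [12]. The Toeplitz matrix in §4 is a discrete fractional integral. Lyubich [15] used fractional integration to combine a sectorial resolvent bound with a one-point spectrum.

## 2. Notation and Preliminaries

### 2.1. Notation

The symbols $*$ and $\oslash$ are elementwise, and a quotient with zero numerator is zero. We write $m_{\mathbf ir}$ for entry $\mathbf i$ of the $r$th summand of $\mathcal M$. The semidefinite order is $\preceq$, the pseudoinverse of $K$ is $K^+$, and the spectral radius is $\operatorname{spr}$. Real spaces are complexified when needed, with inner products linear in the first argument.

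Let $\omega=e^{2\pi\mathrm i/N}$. Vectors $d_1,\dots,d_N$ with sum zero can be written $d_n=\sum_{j=1}^{N-1}\omega^{jn}\hat d_j$. Up to a vector independent of $n$, the partial sum $\sum_{m<n}d_m$ equals $\sum_j\omega^{jn}\hat d_j/(\omega^j-1)$. Hence

$$\sum_{m<n}\langle d_m,d_n\rangle=-\frac N2\sum_{j=1}^{N-1}\Big(1+\mathrm i\cot\frac{\pi j}N\Big)\|\hat d_j\|^2.\tag{2.1}$$

### 2.2. The Local Iteration Count

The *face* of a model is the set of normalized models whose factors have the same zero pattern.

**Definition 2.1.** A model $\mathcal M_*$ with $\lambda>0$ and finite $f_*=f(\mathcal M_*)$ is a *nondegenerate minimizer* if

1. $\Phi^{(n)}_{ir}=1$ wherever $a^{(n)}_{ir}>0$,
2. $\Phi^{(n)}_{ir}<1$ wherever $a^{(n)}_{ir}=0$, and
3. the Hessian of $f$ on the face is positive definite.

Let $\mathcal M_k$ be the result of $k$ outer iterations from $\mathcal M_0$, with $\ell$ updates per mode. For $L\ge1$, define

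$$e_\ell(k)=\limsup_{\mathcal M_0\to\mathcal M_*}\frac{f(\mathcal M_k)-f_*}{f(\mathcal M_0)-f_*},\qquad k_\ell=\min\{k\ge1:e_\ell(k)\le e^{-L}\}.$$

These are the KKT conditions with strict complementarity and second-order sufficiency. The correction of inadmissible zeros in [4] is inactive near such a point, provided its threshold is below every positive factor entry.

**Lemma 2.2 (Linearization).** *At a nondegenerate minimizer there are operators $E_0,\dots,E_N\succeq0$ on a Euclidean space such that*

$$0\prec E_0+E_1+\cdots+E_N\preceq I\tag{2.2}$$

*and $e_\ell(k)=\|T_\ell^k\|^2$, where $T_\ell=J_N^\ell\cdots J_1^\ell$ and $J_n=I-E_0-E_n$.*

*Proof.* We first work on the face. A tangent vector $g$ consists of relative changes $g_{0r}$ in $\lambda_r$ and $g_{nr}(i)$ in $a^{(n)}_{ir}$, with $\sum_ia^{(n)}_{ir}g_{nr}(i)=0$. Put $g_r(\mathbf i)=g_{0r}+\sum_ng_{nr}(i_n)$. The gradient vanishes, so we may compute the Hessian along the path $m_{\mathbf ir}e^{tg_r(\mathbf i)}$. This gives

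$$Q(g)=\sum_{\mathbf i,r}m_{\mathbf ir}\,g_r(\mathbf i)^2-\sum_{\mathbf i:\,x_{\mathbf i}>0}x_{\mathbf i}\operatorname{Var}_{\mathbf i}(g),\tag{2.3}$$

where the variance is over $r$ with probabilities $m_{\mathbf ir}/m_{\mathbf i}$.

Call the first sum $Q_0(g)$. The groups of variables $(g_{jr})_r$, $j=0,\dots,N$, are mutually $Q_0$-orthogonal; let $P_j$ be the corresponding projections. Define $G$ by $Q(g,g')=Q_0(Gg,g')$. Since $0\prec Q\preceq Q_0$, the spectrum of $G$ lies in $(0,1]$.

On the range of $P_0+P_n$ we have $Q_0=\sum(db_{ir})^2/b_{ir}$. The update (1.1) is $\mathbf B\leftarrow\mathbf B-\mathbf B*\partial f/\partial\mathbf B$, so its derivative is $I-(P_0+P_n)G$. In the inner product $Q$, the operators $E_j=P_jG$ are positive semidefinite and sum to $G$.

Next, write each factor entry that vanishes at $\mathcal M_*$ as the square of a new coordinate $\zeta$, rescaling the rest of its column to keep the sum one. Both $f$ and the updated face coordinates are smooth and even in each $\zeta$. The Hessian therefore gains only the diagonal entries $2\lambda_r(1-\Phi^{(n)}_{ir})>0$. An update in the mode of $\zeta$ multiplies it by a continuous function whose value at $\mathcal M_*$ is $(\Phi^{(n)}_{ir})^{1/2}$. Other updates leave it fixed. We thus extend $E_n$ by the diagonal entries $1-(\Phi^{(n)}_{ir})^{1/2}\in(0,1]$, and the other $E_j$ by zeros.

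The chain rule and Taylor's theorem now give $e_\ell(k)=\|T_\ell^k\|^2$ in the Hessian norm. ∎

## 3. Upper Bounds on the Speedup

Throughout this section we fix a nondegenerate minimizer and use the operators of Lemma 2.2.

### 3.1. Matrices

The Cordes inequality [5] states that $\|X^sY^s\|\le\|XY\|^s$ for $X,Y\succeq0$ and $0<s\le1$.

**Theorem 3.1.** *If $N=2$, then at every nondegenerate minimizer $k_1\le\ell k_\ell+1$ and $k_\ell\le k_1+1$.*

*Proof.* Let $W=J_1^{\ell/2}J_2^\ell J_1^{\ell/2}$ and $r_\ell=\|W\|=\|J_2^{\ell/2}J_1^{\ell/2}\|^2$. Then $\operatorname{spr}T_\ell=r_\ell$ and $T_\ell^k=J_2^\ell J_1^{\ell/2}W^{k-1}J_1^{\ell/2}$, so $r_\ell^k\le\|T_\ell^k\|\le r_\ell^{k-1}$.

The Cordes inequality gives $r_1^\ell\le r_\ell$, and $r_\ell\le r_1$ because the $J_n$ are contractions. Hence $\|T_1^{\ell k+1}\|\le\|T_\ell^k\|$ and $\|T_\ell^{k+1}\|\le\|T_1^k\|$. ∎

### 3.2. Energy and Numerical Range

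Put $F_n=J_n^\ell$, $T=T_\ell$, and $D=I-T$. For a vector $v$, define

$$v_0=v,\qquad v_n=F_nv_{n-1},\qquad u_n=v_{n-1}-v_n,\qquad\Delta(v)=\|v\|^2-\|Tv\|^2.$$

Thus $Dv=\sum_nu_n$. Since $(I-F_n)^2\preceq I-F_n\preceq I-F_n^2$,

$$\sum_n\|u_n\|^2\le\sum_n\langle(I-F_n)v_{n-1},v_{n-1}\rangle\le\Delta(v)\le2\operatorname{Re}\langle Dv,v\rangle.\tag{3.1}$$

Let $\mathcal E(v)=\sum_n\langle(I-F_n)v,v\rangle$, and let $\mu_\ell$ be its minimum over unit vectors. By (2.2) and $I-J_n\preceq I-J_n^\ell\preceq\ell(I-J_n)$, we have $0<\mu_1\le\mu_\ell\le\ell\mu_1$.

**Lemma 3.2.** *For every $v$,*

*(a) $\mathcal E(v)\le N^2\Delta(v)$, and*

*(b) $\|v\|^3\le2\,\mathcal E(v)\,\|D^{-1}v\|$.*

*Consequently $k_\ell\le2N^2L/\mu_\ell$ and $1/\mu_\ell\le2\|D^{-1}\|$.*

*Proof.* Let $s_n=\|(I-F_n)^{1/2}v_{n-1}\|$, so that $\|u_n\|\le s_n$. Since $v=v_{n-1}+\sum_{m<n}u_m$, (3.1) gives

$$\|(I-F_n)^{1/2}v\|\le\sum_{m\le n}s_m\le\sqrt{N\Delta(v)}.$$

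This proves (a). It follows that $\|T\|^2\le1-\mu_\ell/N^2$. Hence $D$ is invertible and $k_\ell\le\lceil N^2L/\mu_\ell\rceil\le2N^2L/\mu_\ell$.

For (b), let $w=D^{-1}v$, with iterates $w_n$. The Cauchy–Schwarz inequality and (3.1) give

$$\|v\|^2=\sum_n\langle(I-F_n)w_{n-1},v\rangle\le\big(2\operatorname{Re}\langle v,w\rangle\,\mathcal E(v)\big)^{1/2}.\qquad∎$$

The three-way case needs a scalar inequality, which is proved in Appendix A.

**Lemma 3.3.** *Let $\ell\ge2$ be an integer, and put $p=(2/3)^\ell$, $\chi=\frac{1+p}{1-p}$, and $c=\frac{\ell p}{1-p^2}$. For $0<y\le1$, put $x=(1-y)^\ell$ and $Y=\chi\frac{1-x}{1+x}$. Then $c<2$, and for all $z,w\in\mathbb C$,*

$$\frac{2|Yz-cw|^2}{Y(1+Y)}\le\Big(1+\frac c2(3y-1)\Big)|z|^2-2c\operatorname{Re}(w\bar z)+\frac{c|w|^2}y.$$

**Lemma 3.4 (Sector estimate).** *There is a constant $c_0>0$, depending only on $N$, such that*

$$|\operatorname{Im}\langle Dv,v\rangle|\le\tan\frac{\pi\alpha}2\,\operatorname{Re}\langle Dv,v\rangle+c_0\|Dv\|\big(\operatorname{Re}\langle Dv,v\rangle\big)^{1/2}\tag{3.2}$$

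*holds for all complex $v$ in each of the following cases:*

*(a) $N\ge3$, $\ell\ge1$, and $\alpha=1-2/N$;*

*(b) $N=3$, $\ell\ge2$, and $\alpha=\alpha_{3,\ell}$.*

*Proof.* Write $\Delta=\Delta(v)$ and $\eta=\|Dv\|\sqrt\Delta$. Implied constants depend only on $N$. By (3.1), $\|Dv\|^2=O(\eta)$.

Expand $u_n=Dv/N+\sum_{j=1}^{N-1}\omega^{jn}\hat u_j$. We have $v=v_n+\sum_{m\le n}u_m$, and $\langle u_n,v_n\rangle$ is real. So (2.1) yields

$$\operatorname{Im}\langle Dv,v\rangle=\operatorname{Im}\sum_{m<n}\langle u_n,u_m\rangle=\frac N2\sum_j\cot\frac{\pi j}N\,\|\hat u_j\|^2+O(\eta).\tag{3.3}$$

Since $N\sum_j\|\hat u_j\|^2\le\Delta\le2\operatorname{Re}\langle Dv,v\rangle$, part (a) follows.

For (b), take $\chi$ and $c$ from Lemma 3.3. Then $1<\chi\le13/5$ and $\tan(\pi\alpha_{3,\ell}/2)=1/(\sqrt3\chi)$. By (3.3) it suffices to show that

$$3\chi\big(\|\hat u_1\|^2-\|\hat u_2\|^2\big)\le\Delta+O(\eta),\tag{3.4}$$

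because the same argument with $\bar\omega$ in place of $\omega$ exchanges $\hat u_1$ and $\hat u_2$.

We may assume $z=\hat u_1\ne0$. Put

$$w=E_0z,\qquad K_n=E_0+E_n,\qquad Y_n=\chi(I-F_n)(I+F_n)^{-1},\qquad z_n=Y_nz-cw.$$

Since $E_0\preceq K_n$, the vector $w$ lies in $\operatorname{ran}K_n=\operatorname{ran}Y_n$, and $\langle K_n^+w,w\rangle\le\langle E_0z,z\rangle$. Apply Lemma 3.3 coordinatewise in an eigenbasis of $K_n$, using $c<2$ on its kernel. We obtain

$$2\big\langle(Y_n+Y_n^2)^+z_n,z_n\big\rangle\le\|z\|^2+\frac c2\big(3\langle K_nz,z\rangle-\|z\|^2\big)-c\langle E_0z,z\rangle.$$

By (2.2), $K_1+K_2+K_3-2E_0\preceq I$. Summing over $n$ therefore gives

$$\sum_n\big\langle(Y_n+Y_n^2)^+z_n,z_n\big\rangle\le\tfrac32\|z\|^2.\tag{3.5}$$

The midpoints $\tilde v_n=(v_{n-1}+v_n)/2$ satisfy $Y_n\tilde v_n=\chi u_n/2$. Hence

$$\sum_n\big\langle(Y_n+Y_n^2)\tilde v_n,\tilde v_n\big\rangle=\frac\chi4\Big(\Delta+\chi\sum_n\|u_n\|^2\Big).\tag{3.6}$$

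From $\tilde v_n=v-\sum_{m<n}u_m-u_n/2$ we get

$$\sum_n\omega^{-n}\tilde v_n=-3\Big(\frac1{\omega-1}+\frac12\Big)z+O(\|Dv\|)=\frac{\mathrm i\sqrt3}2\,z+O(\|Dv\|).$$

As $\langle z,w\rangle$ is real, it follows that

$$\operatorname{Re}\sum_n\langle\omega^{-n}\tilde v_n,z_n\rangle=\frac{3\chi}2\|z\|^2+O(\|Dv\|\,\|z\|).$$

Bound the left side by Cauchy–Schwarz, using (3.5) and (3.6). Dividing by $\|z\|$ and squaring gives

$$6\chi\|z\|^2\le\Delta+\chi\sum_n\|u_n\|^2+O(\eta).$$

Since $\sum_n\|u_n\|^2=3\|\hat u_1\|^2+3\|\hat u_2\|^2+O(\eta)$, this is (3.4). ∎

### 3.3. The Bound for Tensors

**Lemma 3.5.** *Let $T$ be a contraction such that $D=I-T$ satisfies (3.2) with $1/10\le\alpha<1$. If $\|T^k\|^2\le e^{-m}$ with $1\le m\le k$, then $\|D^{-1}\|\le c_1k\,m^{\alpha-1}$, where $c_1$ depends only on $c_0$.*

*Proof.* We interpolate between two resolvent bounds. First, if $\operatorname{Re}\zeta\le m/(5k)$, then $|1-\zeta|\ge e^{-m/(4k)}$. Summing the Neumann series in groups of $k$ terms gives

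$$\|(D-\zeta)^{-1}\|\le ke^{m/4}\sum_{j\ge0}e^{-jm/4}\le5ke^{m/4}.\tag{3.7}$$

Second, let $\theta=\pi\alpha/2$ and $\Sigma=\{z:|\arg z|\le\theta\}\cup\{0\}$. Let $\sigma$ be the least singular value of $D-\zeta$, attained at a unit vector $v$. Then $|\langle Dv,v\rangle-\zeta|\le\sigma$ and $\|Dv\|\le|\zeta|+\sigma$. So (3.2) gives $\operatorname{dist}(\zeta,\Sigma)\le\sigma+c_0(|\zeta|+\sigma)^{3/2}$. Treating $\sigma\le|\zeta|$ and $\sigma>|\zeta|$ separately, we find

$$\sigma\ge\operatorname{dist}(\zeta,\Sigma)-3c_0|\zeta|^{3/2}.\tag{3.8}$$

Now set

$$b=\frac{24c_0}{\sin(\theta/2)},\qquad r_0=\min\{1/10,\,b^{-2}\},\qquad r=\frac{r_0m}k,\qquad s=r(2m)^{-\alpha}.$$

On $\Omega=\{w:0<|w|<r,\ |\arg w|<\theta\}$, define $\zeta(w)=w+bw^{3/2}-s$. Since $\operatorname{Re}\zeta(w)\le2r$, the matrix function $(D-\zeta(w))^{-1}$ is analytic in $\Omega$, is continuous on its closure, and obeys (3.7).

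On the straight sides of $\Omega$,

$$\operatorname{dist}(\zeta,\Sigma)\ge s\sin\theta+24c_0|w|^{3/2},\qquad|\zeta|^{3/2}\le(s+2|w|)^{3/2}\le3s^{3/2}+8|w|^{3/2}.$$

Also $24c_0\sqrt s\le\sin\theta$. By (3.8), the resolvent norm on these sides is at most $K=2/(s\sin\theta)$. Since $K\ge20k/m$, (3.7) bounds it on the arc by $Ke^{m/2}$.

There is a point $w_0\in(0,s)$ with $\zeta(w_0)=0$. The map $w\mapsto(w/r)^{1/\alpha}$ takes $\Omega$ onto a half-disk. The harmonic measure of the arc at $w_0$ is therefore

$$\frac4\pi\arctan\big((w_0/r)^{1/\alpha}\big)\le\frac2{\pi m}.$$

The logarithm of the norm of an analytic matrix function is subharmonic. Hence

$$\|D^{-1}\|\le Ke^{1/\pi}\le\frac{6k\,m^{\alpha-1}}{r_0\sin\theta}.\qquad∎$$

**Theorem 3.6 (Upper bound).** *Let $N\ge3$, $\ell\ge2$, and $L\ge1$. Put $\alpha=\alpha_{3,\ell}$ if $N=3$, and $\alpha=1-2/N$ otherwise. At every nondegenerate minimizer,*

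$$k_1\le c_N\,\ell\,L^\alpha\max\{k_\ell,L\},$$

*where $c_N$ depends only on $N$.*

*Proof.* We have $\alpha\ge\alpha_{3,2}>1/10$. Lemmas 3.2, 3.4, and 3.5, with $m=\min\{k_\ell,L\}$, give

$$k_1\le\frac{2N^2L}{\mu_1}\le\frac{2N^2\ell L}{\mu_\ell}\le4N^2\ell L\,\|D^{-1}\|\le4N^2c_1\,\ell L\,k_\ell\,m^{\alpha-1}.$$

Finally, $Lk_\ell/m=\max\{k_\ell,L\}$ and $m^\alpha\le L^\alpha$. ∎

## 4. Count Tensors with a Large Speedup

We first describe tensors whose Hessians we can control. We then make their slow dynamics triangular for one chosen value of $\ell$. Changing $\ell$ destroys the triangular form and creates a much slower eigenvalue.

### 4.1. A Two-Component Family

Let $N\ge3$. Call $q\in(1-1/N,1)$ *admissible* if $b=q^{1/(N-1)}$ is rational; such $q$ are dense in this interval. Put $h=1-q$.

Index every mode by a finite set $\mathcal I$ together with two further symbols $\star_1,\star_2$. Let $\mathcal M_*$ have $R=2$ and $\lambda=(1,1)$. In every mode, column $r$ equals $b/|\mathcal I|$ on $\mathcal I$, equals $1-b$ at $\star_r$, and vanishes at the other symbol.

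Let $\mathbb E$ denote the uniform average. Let $\rho>0$ be a function on $\mathcal I^N$ whose average over each slice $\{i_n=i\}$ is one. Define

$$x_{\mathbf i}=\rho(\mathbf i)\,m_{\mathbf i}\quad\text{on }\mathcal I^N,\qquad x_{\mathbf i}=m_{\mathbf i}\quad\text{elsewhere}.$$

Let $\mathcal V$ be the space of tuples $d=(d_1,\dots,d_N)$ of mean-zero functions on $\mathcal I$, with $\|d\|^2=\sum_n\mathbb Ed_n^2$. Define a symmetric block operator $H$ on $\mathcal V$ by

$$\langle Hd,d\rangle=\|d\|^2-q\,\mathbb E\Big[\rho(\mathbf i)\Big(\sum_nd_n(i_n)\Big)^2\Big].$$

Its diagonal blocks are $hI$. Let $H_<$ be its strictly lower block triangular part, and put

$$S_\ell=\frac h{1-q^\ell}\,I+H_<.$$

**Lemma 4.1.** *If $H\succ0$, then $\mathcal M_*$ is a nondegenerate minimizer. In orthonormal coordinates,*

$$T_\ell=\big(I-H^{1/2}S_\ell^{-1}H^{1/2}\big)\oplus T'_\ell,$$

*where $T'_\ell$ does not depend on $\rho$ and $\|T'_\ell\|<1$.*

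*Proof.* The number $\Phi^{(n)}_{ir}$ is the average of $x_{\mathbf i}/m_{\mathbf i}$ when $i_n=i$ and the other indices are drawn from component $r$. It equals $1$ at positive factor entries, by the condition on $\rho$. It equals $q$ at zero entries, because a cell containing both $\star_1$ and $\star_2$ has $x_{\mathbf i}=0$.

Only cells in $\mathcal I^N$ contribute variance to (2.3). Thus

$$Q(g)=Q_0(g)-\tfrac12b^N\,\mathbb E\big[\rho\,(g_1-g_2)^2\big].$$

Embed $\mathcal V$ in the tangent space by setting $g_{n1}=d_n=-g_{n2}$ on $\mathcal I$, with all other coordinates zero. On $\mathcal V$ we have $Q_0=2b\|d\|^2$ and $Q=2b\langle Hd,d\rangle$.

Let $\mathcal V'$ consist of the tangent vectors for which $g_1-g_2$ is constant on $\mathcal I^N$. It is a complement of $\mathcal V$. The two spaces are orthogonal for both $Q_0$ and $Q$, since $\mathbb E\,d_n=\mathbb E[\rho\,d_n(i_n)]=0$.

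On $\mathcal V'$ the form $Q$ does not depend on $\rho$. Taking $\rho\equiv1$ gives

$$Q(g)=\sum_{\mathbf i:\,m_{\mathbf i}>0}\frac1{m_{\mathbf i}}\Big(\sum_rm_{\mathbf ir}g_r(\mathbf i)\Big)^2.$$

If this vanishes, then $g_r=0$ on every cell of component $r$ that contains $\star_r$. Additivity then gives

$$g_r(i_1,i_2,\dots)=g_r(\star_r,i_2,\dots)+g_r(i_1,\star_r,\dots)-g_r(\star_r,\star_r,\dots)=0.$$

So $Q\succ0$, and the minimizer is nondegenerate.

The operators $G$ and $P_j$ of Lemma 2.2 preserve $\mathcal V$ and $\mathcal V'$. The iteration on $\mathcal V'$ and on the zero entries defines $T'_\ell$, whose norm is below one by Lemma 3.2(a).

On $\mathcal V$, an update is $d_n\leftarrow d_n-(Hd)_n$, and it multiplies $(Hd)_n$ by $q$. Hence $\ell$ updates subtract $h^{-1}(1-q^\ell)(Hd)_n$ from $d_n$, and an outer iteration is $I-S_\ell^{-1}H$. Conjugating by $H^{1/2}$ finishes the proof. ∎

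### 4.2. Prescribing the Slow Dynamics

Let $U$ be the $\nu\times\nu$ lower shift matrix. For $0<\alpha<1$, let $C=(I-U)^{-\alpha}$, with symmetric part $C_s$ and skew part $C_a$. The next lemma is proved in Appendix B.

**Lemma 4.2.** *The matrix $C$ is entrywise nonnegative, and*

*(a) $C_s\succ0$ and $\|C_s^{-1/2}C_aC_s^{-1/2}\|\le\tan(\pi\alpha/2)$;*

*(b) $\|\exp(-tC^{-1})\|\le2^\nu e^{-t/2}$ for $t\ge0$;*

*(c) $\|C_s\|\ge((\nu+1)/2)^\alpha$.*

Write $\chi_\ell=(1+q^\ell)/(1-q^\ell)$.

**Lemma 4.3.** *Let $N\ge3$, $L\ge1$, and $\nu=\lfloor2L\rfloor$. Let $\ell,\ell'\ge1$, let $q$ be admissible, and let $\alpha\in(0,1)$ satisfy*

$$\chi_\ell\tan(\pi\alpha/2)\le\cot(\pi/N).\tag{4.1}$$

*Then some count tensor of side $N^\nu+2$ has a nondegenerate minimizer with $R=2$ at which*

$$k_\ell\ge L,\qquad k_{\ell'}\ge\tfrac1{10}\operatorname{spr}\Big(\frac{\chi_{\ell'}}{\chi_\ell}C_s+C_a\Big)\,k_\ell.$$

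*Proof.* **Step 1: a singular Hessian.** Take $\mathcal I=\{1,\dots,N\}^\nu$ and $\gamma=h/q<1/(N-1)$. Draw $(i_1,\dots,i_N)\in\mathcal I^N$ by treating the $\nu$ coordinates independently. In each coordinate, the $N$ values form a uniformly random permutation with probability $(N-1)\gamma$, and are otherwise independent and uniform. Let $\rho_0>0$ be the density of this law with respect to the uniform one, and let $H_0$ be its operator.

For mean-zero functions $\varphi,\psi$ of one coordinate and $m\ne n$,

$$\mathbb E[\rho_0\,\varphi(i_m)\psi(i_n)]=-\gamma\,\mathbb E[\varphi\psi].$$

Let $\mathcal F_j$ be the span of products of mean-zero functions of $j$ distinct coordinates. Then $\mathcal V=\bigoplus_{j\ge1}\mathcal F_j^N$. On $\mathcal F_j^N$, every off-diagonal block of $H_0$ is $-q(-\gamma)^jI$.

For $j\ge2$ this restriction is positive definite, because $(N-1)q\gamma^2<h$. For $j=1$ all blocks equal $hI$. Thus $H_0\succeq0$, with kernel

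$$Z=\Big\{d\in\mathcal F_1^N:\sum_nd_n=0\Big\}.$$

By (2.1), when $H=H_0$ the compression of $S_j$ to $Z$ is $\frac h2(\chi_jI+\Xi)$ for every $j\ge1$. Here $\Xi$ is real and skew. Its eigenvalues include $\pm\mathrm i\cot(\pi/N)$, each with multiplicity $\dim\mathcal F_1\ge2\nu$.

**Step 2: embedding $C$.** There is an isometry $V:\mathbb R^\nu\to Z$ with

$$V^{\mathsf T}\Xi V=\chi_\ell\,C_s^{-1/2}C_aC_s^{-1/2}.$$

Indeed, the right side is skew, with norm at most $\cot(\pi/N)$ by (4.1). Put it in real canonical form. For a $2\times2$ block of magnitude $\cot(\pi/N)\cos\phi$, take two unused orthogonal planes on which $\Xi$ has magnitude $\cot(\pi/N)$. If their suitably oriented orthonormal bases are $(e,f)$ and $(e',f')$, use the columns $e$ and $f\cos\phi+e'\sin\phi$. For a $1\times1$ block, use one unit vector from another plane.

Set $\Gamma=\frac2{h\chi_\ell}VC_sV^{\mathsf T}$. When $H=H_0$,

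$$\Gamma^{1/2}S_j\Gamma^{1/2}=VC_jV^{\mathsf T},\qquad C_j=\frac{\chi_j}{\chi_\ell}C_s+C_a.\tag{4.2}$$

Each $C_j$ is invertible, and $C_\ell=C$.

**Step 3: perturbing the data.** Let $\varphi,\psi$ be mean-zero functions on $\mathcal I$, and let $m\ne n$. Adding $t\varphi(i_m)\psi(i_n)$ to $\rho$ preserves the slice averages. It changes $\langle Hd,d\rangle$ by $-2qt\,\mathbb E[\varphi d_m]\,\mathbb E[\psi d_n]$. Hence every sufficiently small symmetric perturbation of $H_0$ with zero diagonal blocks comes from a positive $\rho$.

Such perturbations can have any compression to $Z$. This is because a diagonal term $\langle Wd_n,d_n\rangle$ equals $-\sum_{m\ne n}\langle Wd_n,d_m\rangle$ on $Z$. For small $\delta>0$ we may therefore realize

$$H_\delta=H_0+\delta W_1+\delta^{2/3}W_2,$$

where $W_1$ compresses to $\Gamma^+$, and $W_2$ compresses to the projection $P$ onto $Z\ominus\operatorname{ran}V$.

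The Schur complement of $H_\delta$ on $Z$ is $\delta\Gamma^++\delta^{2/3}P+O(\delta^{4/3})$. Thus $H_\delta\succ0$ for small $\delta$, and $\delta H_\delta^{-1}\to\Gamma$.

**Step 4: the limit of the iteration.** Fix $j$, and let $D_\delta=H_\delta^{1/2}S_j^{-1}H_\delta^{1/2}$, with $S_j$ formed from $H_\delta$. By (4.2),

$$\delta D_\delta^{-1}\to VC_jV^{\mathsf T},$$

which is the orthogonal direct sum of $C_j$ and zero. Spectral projections for separated groups of eigenvalues are continuous [11]. So $D_\delta$ has two complementary invariant subspaces, tending to $\operatorname{ran}V$ and to its orthogonal complement.

Let $k=\lceil t/\delta\rceil$ with $t>0$. On the first subspace, $(I-D_\delta)^k\to\exp(-tC_j^{-1})$. On the second, $\|D_\delta^{-1}\|=o(1/\delta)$. Lemma 3.2 then gives $\Delta(v)/\delta\to\infty$ uniformly over unit vectors $v$ in that subspace, so $(I-D_\delta)^k\to0$ there. With Lemma 4.1, we conclude that

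$$e_j(\lceil t/\delta\rceil)\to\|\exp(-tC_j^{-1})\|^2\qquad(\delta\to0).\tag{4.3}$$

**Step 5: counting iterations.** For $j=\ell$ and $t=4L$, Lemma 4.2(b) bounds the limit in (4.3) by $4^\nu e^{-4L}<e^{-L}$. For any $j$ and $t=\frac49L\operatorname{spr}C_j$, an eigenvalue of largest modulus shows that the limit is at least $e^{-8L/9}>e^{-L}$. Each $e_j$ is nonincreasing, and $\operatorname{spr}C_\ell=1$. For small $\delta$, therefore,

$$\frac{4L}{9\delta}<k_\ell\le\Big\lceil\frac{4L}\delta\Big\rceil,\qquad k_{\ell'}>\frac{4L}{9\delta}\operatorname{spr}C_{\ell'}.$$

These imply the claimed bounds once $\delta$ is small enough.

Fix such a $\delta$. We have used finitely many strict inequalities, each continuous in $\rho$. The slice conditions are rational linear equations, so we may replace $\rho$ by a nearby rational solution. Finally, multiply $\mathcal X$ and $\lambda$ by a common denominator. This makes $\mathcal X$ integral and changes no $e_j(k)$. ∎

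### 4.3. Sharpness

**Theorem 4.4 (Examples).** *Let $N\ge3$ and $\ell\ge2$.*

*(a) For every $L\ge1$, some $N$-way count tensor has a nondegenerate minimizer with $R=2$ at which $k_\ell\ge L$ and*

$$k_1\ge\tfrac1{11}\,L^{\alpha_{N,\ell}}\,k_\ell.$$

*(b) For every $\alpha'\in(0,\alpha_{N,1})$ there is $c=c(N,\ell,\alpha')>0$ with the following property. For every $L\ge1$, some $N$-way count tensor has a nondegenerate minimizer with $R=2$ at which $k_1\ge L$ and $k_\ell\ge cL^{\alpha'}k_1$.*

*Proof.* (a) Apply Lemma 4.3 with $\ell'=1$ and equality in (4.1). Let $\sigma=\chi_1/\chi_\ell$. Since $q>2/3$,

$$\sigma-1\ge\frac{\chi_1}{\chi_2}-1=\frac{2q}{1+q^2}\ge\frac{12}{13}.$$

The matrix $\sigma C_s+C_a=C+(\sigma-1)C_s$ dominates the nonnegative matrix $(\sigma-1)C_s$ entrywise. By monotonicity of the Perron root and Lemma 4.2(c), its spectral radius is at least $\frac{12}{13}L^\alpha$. As $q\downarrow1-1/N$, we have $\alpha\to\alpha_{N,\ell}$. Since $12/130>1/11$, a suitable admissible $q$ gives the claim.

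(b) Choose $\alpha\in(\alpha',\alpha_{N,1})$ and an even integer $s\ge2$ with $\alpha-1/s\ge\alpha'$. The ratio $\sigma=\chi_\ell/\chi_1$ is a nonconstant rational function of $q$. Fix $s+1$ admissible values of $q$ that give distinct ratios $\sigma_0,\dots,\sigma_s$ and satisfy $\chi_1\tan(\pi\alpha/2)\le\cot(\pi/N)$. These choices do not depend on $L$.

The polynomial $\varphi(\sigma)=\operatorname{tr}\big[(\sigma C_s+C_a)^s\big]$ has leading coefficient $\operatorname{tr}C_s^s\ge L^{\alpha s}$. By Lagrange interpolation, $|\varphi(\sigma_i)|\ge c'L^{\alpha s}$ for some $i$, with $c'>0$ independent of $L$. The matrix has order at most $2L$, so

$$\operatorname{spr}(\sigma_iC_s+C_a)\ge(c'/2)^{1/s}L^{\alpha-1/s}.$$

Now apply Lemma 4.3 with $(1,\ell)$ in place of $(\ell,\ell')$. ∎

Theorems 3.6 and 4.4(a) together give our main result.

**Corollary 4.5 (Largest local speedup).** *For $N\ge3$, $\ell\ge2$, and $L\ge1$, let $\mathsf S_{N,\ell}(L)$ be the supremum of $k_1/(\ell k_\ell)$ over all $N$-way count tensors, all $R$, and all nondegenerate minimizers with $k_\ell\ge L$. Then*

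$$\frac{L^{\alpha_{3,\ell}}}{11\ell}\le\mathsf S_{3,\ell}(L)\le c_3L^{\alpha_{3,\ell}},\qquad\frac{L^{\alpha_{N,\ell}}}{11\ell}\le\mathsf S_{N,\ell}(L)\le c_NL^{1-2/N}.$$

*In particular, $1-2/N$ is the least $\alpha$ such that $\mathsf S_{N,\ell}(L)=O(L^\alpha)$ for every fixed $\ell$.*

## 5. Conclusions & Future Work

Near a nondegenerate minimizer, inner iterations act differently on matrices and on tensors. For matrices they save at most one sweep of updates, so any real gain must come from making the updates cheaper. For three-way tensors with $k_\ell\ge\log(1/\varepsilon)$ they can save an unbounded factor, but never more than a constant times $(\log(1/\varepsilon))^{1/3}$. We have found the exact exponent for each $\ell\ge2$.

Several questions remain. For $N\ge4$ and fixed $\ell$, we know only that the exponent lies between $\alpha_{N,\ell}$ and $1-2/N$. We have not determined the largest speedup when $k_\ell<L$. Our examples have side $N^{\lfloor2L\rfloor}+2$, we do not bound their counts, and their minimizers are only shown to be local. Finally, an adaptive inner stopping rule makes the linearized iteration vary from sweep to sweep, and our bounds do not cover that case.

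## Appendix A. Proof of Lemma 3.3

We have $p\le4/9$ and $\ell p\le1$, so $c<2$. Put

$$\beta=\frac{Y-1}{Y+1}=\frac{p-x}{1-px},\qquad g=\frac c2(3y-1)-\beta.$$

The right side of the claimed inequality minus the left side equals

$$g|z|^2-2c\beta\operatorname{Re}(w\bar z)+c^2\Big(\frac1{cy}-\frac{(1-\beta)^2}{1+\beta}\Big)|w|^2.\tag{A.1}$$

Let $\xi=\sqrt x$, and define

$$A=1-px+p(\xi+\sqrt p)^2=1+p^2+2p^{3/2}\xi,\qquad\tau=\frac{(1-p^2)(\xi+\sqrt p)^2}{(1-px)A}.$$

We show that

$$g\ge\frac{\beta^2}\tau\qquad\text{and}\qquad\tau+\frac{(1-\beta)^2}{1+\beta}\le\frac1{cy}.\tag{A.2}$$

These imply that (A.1) is at least $|\beta z-c\tau w|^2/\tau\ge0$.

For the first inequality, put $t=\frac32(1-y)$, so that $x=pt^\ell$. Then

$$(1-p^2)g=p\big(t^\ell-1-\ell(t-1)\big)+\frac{p(p-x)^2}{1-px}.$$

Since $\ell\ge2$, Bernoulli's inequality gives $\ell(t-1)\le2(t^{\ell/2}-1)$. The first term is therefore at least $p(t^{\ell/2}-1)^2=(p-x)^2/(\xi+\sqrt p)^2$. Adding the second term gives $g\ge\beta^2/\tau$.

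For the second inequality in (A.2), multiply both sides by $p(1-x)/(1-p^2)$. By the arithmetic–geometric mean inequality, the right side becomes

$$\frac{1-x}{\ell y}=\frac1\ell\Big(1+\sum_{j=1}^{\ell-1}(1-y)^j\Big)\ge\frac{1+(\ell-1)\xi}\ell\ge\xi+(1-\xi)p.$$

The left side becomes

$$\Lambda=(1-x)\Big(\frac1{1-px}-\frac1A\Big)+\frac{p(1-p)(1+x)^2}{(1+p)^2(1-px)}.$$

The identity

$$(1+p)^2(1-x)+p(1-p)(1+x)^2=(1-px)\big(4p+(1-p)(1-x)\big)$$

turns this into

$$\Lambda=\frac{4p}{(1+p)^2}\,\xi+(1-\xi)\psi(\xi),\qquad\psi(\xi)=\frac{4p+(1-p)(1+\xi)}{(1+p)^2}-\frac{1+\xi}{1+p^2+2p^{3/2}\xi}.$$

Since $4p\le(1+p)^2$, it remains to show that $\psi\le p$ on $[0,1]$. The function $\psi$ is convex because $2p^{3/2}\le1+p^2$, so we need only check the endpoints. At the left endpoint,

$$\psi(0)=\frac{p(1-p)}{(1+p)^2}+\frac{p^2}{1+p^2}\le p.$$

At the right endpoint,

$$\psi(1)=p\cdot\frac{2(p+2\sqrt p-1)}{(1+p)(1+p^2+2p^{3/2})}\le p,$$

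because $2(p+2\sqrt p-1)\le2p+\frac23\le1+p+p^2$. ∎

## Appendix B. Proof of Lemma 4.2

The entries of $C$ are zeros or Taylor coefficients of $(1-z)^{-\alpha}$, and these are nonnegative.

(a) For $v\in\mathbb C^\nu$,

$$\langle Cv,v\rangle=\lim_{r\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-re^{\mathrm i\phi})^{-\alpha}\Big|\sum_jv_je^{\mathrm ij\phi}\Big|^2d\phi.$$

The first factor has modulus at least $2^{-\alpha}$ and argument in $[-\pi\alpha/2,\pi\alpha/2]$. Hence $C_s\succ0$ and $|\langle C_av,v\rangle|\le\tan(\pi\alpha/2)\langle C_sv,v\rangle$, which gives the claim.

(b) All nonconstant Taylor coefficients of $(1-z)^\alpha$ are negative. Thus $\operatorname{Re}(1-z)^\alpha\ge2^{-\alpha}\ge1/2$ on $|z|=1/2$. By Cauchy's estimate, the $j$th coefficient of $\exp(-t(1-z)^\alpha)$ has modulus at most $2^je^{-t/2}$. Substitute $U$ for $z$ and sum over $j<\nu$.

(c) The sum of the entries of $C$ is the coefficient of $z^{\nu-1}$ in $(1-z)^{-\alpha-2}$. The Rayleigh quotient of $C_s$ at the all-ones vector is therefore

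$$\prod_{j=2}^\nu\Big(1+\frac\alpha j\Big)\ge\prod_{j=2}^\nu\Big(1+\frac1j\Big)^\alpha=\Big(\frac{\nu+1}2\Big)^\alpha.\qquad∎$$
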